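\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\epsilon}

\title{The Memory--Dimension Tradeoff for Random Projections\\
with a Fixed Number of Lookups per Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tensor random projection (TRP) of Sun, Guo, Tropp and Udell computes each
entry of a $k\times d$ matrix from $N$ stored numbers, so its memory grows as
$d^{1/N}$. For distortion $\eps$ and failure probability $2^{-p}$, the price is
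a dimension $k$ of order $\eps^{-2}p+\eps^{-1}p^N$. We determine how far this
can be improved by any random linear map whose entries are each computed by $N$
lookups, possibly adaptive, into $S$ memory cells of constant size. For fixed
$N\ge2$, small $\eps$, large $p$, $d\ge\eps^{-2}p$, and $S^N/d$ at least a fixed
power of $p/\eps$, the least possible dimension is
\[
\Theta\left(\frac{p}{\eps^2}+\frac{p}{\eps}
\min\left\{p^{N-1},\frac{\log d}{\log(S^N/d)}\right\}\right).
\]
Hence, as $d\to\infty$ with $\eps,p$ fixed, the TRP has the best dimension among
all such maps with memory $d^{1/N+o(1)}$, yet memory $d^{(1+\eps)/N}$ already
gives the Johnson--Lindenstrauss optimum $O(\eps^{-2}p)$. With cells of
$O(\log d)$ bits, we reach that optimum with $(p/\eps)^{O(1)}d^{1/N}$ cells. The
constructions pad the input with zeros in a fixed pattern, found by the
probabilistic method. As usual in the cell-probe model, computing addresses is
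free.
\end{abstract}

\section{Introduction}
A random projection of a very long vector, such as the word $N$-gram profile of
a document, is often too large to store. One keeps a small random table instead,
and recomputes matrix entries when they are needed. Three costs then compete:
the size of the table, the number of lookups per entry, and the dimension of the
output.

Sun, Guo, Tropp and Udell \cite{sgtu} proposed the \emph{tensor random
projection} (TRP) for this purpose. It makes $N$ lookups per entry into about
$kNd^{1/N}$ stored numbers. For $N=2$ they gave the bound
$k=O(\eps^{-2}\log^4|\mathcal X|)$ for embedding a finite set $\mathcal X$. The
dimension required by the TRP is now known for every fixed $N$, and it grows as
$\log^N|\mathcal X|$ \cite{ahle}. A dense projection needs only
$\log|\mathcal X|$.

We ask whether a different map with the same number of lookups could do better.
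For cells of constant size and large $d$, we show that the memory exponent $1/N$
cannot be lowered, and that every map with this exponent pays the $N$th power of
the logarithm. Slightly more memory removes that power. Theorem~\ref{thm:main}
gives the tradeoff between these two extremes, up to constant factors in $k$.

\paragraph{Local Dimension Reduction Map}
A random matrix $\F\in\R^{k\times d}$ is an
\emph{$(\eps,\delta)$-Johnson--Lindenstrauss (JL) map} if
\[
\PP\left(\left|\|\F\x\|^2-\|\x\|^2\right|>\eps\|\x\|^2\right)\le\delta
\qquad\text{for every }\x\in\R^d.
\]
With $\delta=|\mathcal X|^{-2}$, such a map preserves all distances in
$\mathcal X$ with probability at least $1/2$. We call $\F$
\emph{$(N,S,w)$-local} if it has the following form.
\begin{enumerate}
\item \emph{Memory.} There are $S$ cells of $w$ bits each. Their contents are
random, with an arbitrary joint distribution.
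\item \emph{Lookups.} Each entry $\F(r,i)$ is computed by its own fixed decision
tree. The tree reads at most $N$ cells, possibly adaptively, and has arbitrary
real numbers at its leaves.
\end{enumerate}
This is the cell-probe model, which does not charge for the trees themselves.
The TRP is local with $w=1$ for sign factors and with $w=2$ for sparse sign
factors. The average of $T$ replicates considered in \cite{sgtu} makes $NT$
lookups. The model assumes no product structure, no independence between rows,
and no unbiasedness.

Ahle et al.\ \cite{ahle} proved matching upper and lower bounds on the dimension
of the sign TRP. Bamberger, Krahmer and Ward \cite{bkw} found the same $N$th
power for Kronecker fast JL transforms. Recent work treats subspace embeddings
\cite{bm} and sparse factors \cite{dhwz}. All of these results concern
particular Khatri--Rao or Kronecker distributions. There are JL maps with very
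short seeds \cite{kmn}, but the number of bits read per entry is unbounded.

The closest work on lookups comes from hashing, where a row of the sign TRP is
known as a simple tabulation hash function. Siegel \cite{siegel} showed that
highly independent hashing with $N$ lookups needs about $d^{1/N}$ cells. Korten,
Pitassi and Impagliazzo \cite{kpi} and Guruswami, Lyu and Yuan \cite{gly} raised
this to $d^{2/N-o(1)}$ for constant-size cells and $(N\log d)$-wise
independence. These bounds concern independence, which the JL property does not
require, and our maps go below the latter one. Houen and Thorup \cite{ht} obtain
a sparse and practical JL map from mixed tabulation. It makes more than $N$
lookups into tables of $d^{1/N}$ words, and its failure bound has an additive
term polynomial in $1/d$. We know of no earlier lower bound on $k$ in terms of
memory that covers all local JL maps.

Several of our tools are borrowed. Assigning keys to the edges of an expanding
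hypergraph goes back to Siegel \cite{siegel}, and the derived characters of
Thorup and Zhang \cite{tz} are a related device. The cell sampling in
Lemma~\ref{lem:memory}(ii) is also Siegel's idea. The link between sparse index
sets and moments of Rademacher chaos is the subject of Blei's combinatorial
dimension \cite{blei,bj}; we need a version that assumes sparsity only on small
sets. Our main lower bound combines Erd\H{o}s's box theorem \cite{erdos} with a
heavy-row argument in the spirit of Nelson and Nguyen \cite{nn}.

\subsection{Notation}
Vectors and matrices are set in bold, and $[n]=\{1,\dots,n\}$. We write
$\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, and $\|Z\|_{L^q}=(\E|Z|^q)^{1/q}$. The symbol $\odot$ is the
Khatri--Rao (columnwise Kronecker) product. Logarithms written $\log$ have base
two. Throughout,
\[
N\ge2,\qquad d\ge2,\qquad 0<\eps\le\tfrac12,\qquad 0<\delta\le\tfrac14,
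\qquad p=\log(1/\delta).
\]
The positive constants $c,C$ may change from line to line. They depend only on
$N$, except in the lower bounds on $k$, where they may also depend on $w$. For
$0<\sigma\le1$, we call a random variable $\zeta$ \emph{$\sigma$-admissible} if
it is symmetric, $|\zeta|\le1$, and
$\E\exp(\lambda\zeta)\le\exp(\sigma^2\lambda^2/2)$ for all real $\lambda$. A
uniform sign is $1$-admissible.

\section{Padded Tensor Random Projection}\label{sec:map}
The $N$th power has a simple cause. Let $\x$ be the normalized indicator of a
box with side about $p/N$ in the index grid. With probability about $2^{-p}$,
all the signs that one row of the TRP assigns to the sides of this box are $+1$.
That row then contributes about $(p/N)^N/k$ to the squared norm. We therefore
place the coordinates in a larger grid, so that no small box holds many of them.

Fix an integer $G\ge1$ and a function $h:[d]\to\{0,\dots,G-1\}$, and let
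$n=\lceil(Gd)^{1/N}\rceil$. Write the number $G(i-1)+h(i)$ with $N$ digits in
base $n$. Adding one to each digit gives an injection
$\pi=(\pi_1,\dots,\pi_N):[d]\to[n]^N$, which we call a \emph{placement}. Let
$\tilde\x\in\R^{n^N}$ have entry $x_i$ in position $\pi(i)$ and zeros elsewhere.
The \emph{padded TRP} is
\begin{equation}\label{eq:ptrp}
\F\x=\frac1{\sqrt k}(\A_1\odot\cdots\odot\A_N)^\top\tilde\x,
\qquad\text{that is,}\qquad
\F(r,i)=\frac1{\sqrt k}\prod_{j=1}^N\A_j(\pi_j(i),r),
\end{equation}
where the matrices $\A_j\in\{\pm1\}^{n\times k}$ have independent uniform
entries. This map is $(N,kNn,1)$-local and nonadaptive, and
$\E\|\F\x\|^2=\|\x\|^2$. The vector $\tilde\x$ is never formed. For $G=1$ we
recover the normalized sign TRP.

The function $h$ is chosen once. It serves for all inputs, all rows and all
draws of the $\A_j$. Our $h$ comes from a polynomial over a finite field and has
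a description of $p^{C}\log d$ bits, so the decision trees do not hide a large
table.

\paragraph{Word-Sized Cells}
A larger cell can hold the seed of a small-bias generator \cite{aghp}. Put
$\ell=2\lceil\log d\rceil$. For $(\alpha,\beta)$ uniform in
$\mathbb F_{2^\ell}^2$, let $\eta(i)=(-1)^{\langle\alpha^{i-1},\beta\rangle}$,
where the inner product is that of $\mathbb F_2^\ell$. For every nonempty
$O\subseteq[d]$,
\begin{equation}\label{eq:bias}
\E\prod_{i\in O}\eta(i)=\PP\Big(\sum_{i\in O}\alpha^{i-1}=0\Big)\in[0,1/d].
\end{equation}
Store an independent seed next to each sign $\A_j(v,r)$, and call its generator
$\eta_{j,v,r}$. The \emph{word version} of the padded TRP is
\begin{equation}\label{eq:word}
\F(r,i)=\frac1{\sqrt k}\prod_{j=1}^N\A_j(\pi_j(i),r)\,\eta_{j,\pi_j(i),r}(i).
\end{equation}
It is $(N,kNn,4\lceil\log d\rceil+1)$-local.

\section{Main Theory}
We state the results here and prove them in Appendix~\ref{app:proofs}. The first
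lemma shows that the memory exponent of the TRP cannot be lowered.

\begin{lem}\label{lem:memory}
Let $\F\in\R^{k\times d}$ be an $(N,S,w)$-local $(\eps,\delta)$-JL map.
\begin{enumerate}
\item[(i)] We have $S\ge2^{-w}(d/k)^{1/N}$.
\item[(ii)] If $p\ge\max\{2\log d,2Nw\}$ and $d>16k$, then
$S\ge\frac{p}{12w}\left(\frac{d}{16k}\right)^{1/N}$.
\end{enumerate}
\end{lem}

Part (ii) needs some assumption on $p$. For constant $\delta$ and
$w=O(\log d)$, one cell per row suffices, by four-wise independence \cite{ams}.

In a row of the ordinary TRP, the $L^q$ norm can grow as $q^{N/2}$. A good
placement restores sub-Gaussian growth up to any prescribed order $Q$.

\begin{lem}\label{lem:moments}
Let $Q\ge2$ and $1\le a\le Q^{N-1}$ be integers. There is a placement
$\pi:[d]\to[n]^N$ with $n\le CQ^{12N}d^{(1+1/a)/N}$ such that
\[
\Big\|\sum_{i=1}^dx_i\prod_{j=1}^N\zeta_{j,\pi_j(i)}\Big\|_{L^q}
\le C\sigma\sqrt{aq}\,\|\x\|
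\]
for all $\x\in\R^d$, all $2\le q\le Q$, and all independent $\sigma$-admissible
variables $\zeta_{j,v}$. If $a=Q^{N-1}$, one can take
$n=\lceil d^{1/N}\rceil$.
\end{lem}

Our main theorem says that the resulting map is optimal among all local maps
with cells of constant size.

\begin{thm}\label{thm:main}
Fix $N\ge2$ and $w\ge1$. There are constants $c_0,C_0,c,C>0$, depending only on
$N$ and $w$, with the following property. Suppose that
\[
\eps,\delta\le c_0,\qquad d\ge p/\eps^2,\qquad
\Lambda:=S^N/d\ge(p/\eps)^{C_0}.
\]
Let $k^*$ be the least $k$ for which an $(N,S,w)$-local $(\eps,\delta)$-JL map
in $\R^{k\times d}$ exists. Then $c\kappa\le k^*\le C\kappa$, where
\[
\kappa=\frac p{\eps^2}+\frac p\eps
\min\left\{p^{N-1},\frac{\log d}{\log\Lambda}\right\}.
\]
The upper bound is attained by a padded TRP.
\end{thm}

\begin{cor}\label{cor:ends}
Fix $N,w$ and $\eps,\delta\le c_0$. The following hold for $(N,S,w)$-local
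$(\eps,\delta)$-JL maps when $d$ is sufficiently large.
\begin{enumerate}
\item[(i)] If $S\le d^{1/N+o(1)}$, then $k\ge c(\eps^{-2}p+\eps^{-1}p^N)$.
\item[(ii)] With $S=\lceil d^{(1+\eps)/N}\rceil$, one can achieve
$k\le C\eps^{-2}p$.
\item[(iii)] Fix $K\ge1$ and suppose $p^{N-1}\ge CK/\eps$. Then
$k\le K\eps^{-2}p$ forces $S\ge d^{(1+c\eps/K)/N}$.
\end{enumerate}
\end{cor}

Part (i) extends the lower bound of \cite{ahle}, for fixed $N$, from one
distribution to every local map with the same memory exponent. Parts (ii) and
(iii) show that, for large $p$, the optimal JL dimension costs a factor
$d^{\Theta(\eps)}$ in memory. With word-sized cells this factor disappears.

\begin{thm}\label{thm:word}
For all $N\ge2$, $d\ge2$, $\eps\le1/2$ and $\delta\le1/4$, there is an
$(N,S,4\lceil\log d\rceil+1)$-local $(\eps,\delta)$-JL map with
\[
k\le C\eps^{-2}p,\qquad S\le(p/\eps)^{C}d^{1/N},
\]
where $C$ depends only on $N$.
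\end{thm}

Under the assumptions of Lemma~\ref{lem:memory}(ii), this memory is optimal for
this dimension up to a factor $(p/\eps)^{C}$.

\section{Comparison}
Table~\ref{tbl} lists the costs of the maps. Its third and fourth rows follow
from \eqref{eq:k} below, with $a=\lceil\log d\rceil$ and $a=\lceil1/\eps\rceil$
respectively, each capped at $(2\lceil p\rceil)^{N-1}$. We report no numerical
experiments. The polynomial factors in our bounds are not optimized, and they
are too large to support claims at the sizes tested in \cite{sgtu}. Padding also
gives up the fast application of the TRP to inputs that are themselves Kronecker
products.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Map & Lookups & Bits per cell & Cells & Dimension\\
\midrule
Dense signs \cite{ach} & $1$ & $1$ & $d$ & $\eps^{-2}p$\\
Sign TRP \cite{sgtu,ahle} & $N$ & $1$ & $d^{1/N}$ & $\eps^{-2}p+\eps^{-1}p^N$\\
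Padded TRP & $N$ & $1$ & $d^{1/N}$ & $\eps^{-2}p+\eps^{-1}p\log d$\\
Padded TRP & $N$ & $1$ & $d^{(1+\eps)/N}$ & $\eps^{-2}p$\\
Word version & $N$ & $O(\log d)$ & $d^{1/N}$ & $\eps^{-2}p$\\
\bottomrule
\end{tabular}
\caption{Sufficient costs for fixed $N$. Cell counts omit factors polynomial in
$p/\eps$, and dimensions omit constant factors.}
\label{tbl}
\end{table}

\section{Conclusion}
For a fixed number of lookups into cells of constant size, and for large $d$,
the TRP lies at one end of an optimal tradeoff between memory and dimension.
Zero padding traces out the rest of it, down to the optimal JL dimension.

We have not determined the dependence of the constants on $N$, or the tradeoff
when $S^N/d$ is below a fixed power of $p/\eps$. An explicit placement that is
cheap to evaluate would also be needed to make the construction practical.

\appendix
\section{Proof for Main Theorems}\label{app:proofs}

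\subsection*{Notations for Technical Proofs}
We say that $\F$ \emph{preserves} $\x$ if
$|\|\F\x\|^2-\|\x\|^2|\le\eps\|\x\|^2$. Let $\F$ be an $(\eps,\delta)$-JL map,
and let $\x$ depend on the memory but take at most $m$ values. A union bound
gives
\begin{equation}\label{eq:union}
\PP(\F\text{ does not preserve }\x)\le m\delta.
\end{equation}
By adding useless lookups, we assume that every leaf of every tree has depth
exactly $N$.

We view a placement as a hypergraph on the vertex set $[N]\times[n]$, with the
$d$ distinct edges $e_i=\{(j,\pi_j(i)):j\in[N]\}$. We write $x_e=x_i$ when
$e=e_i$, and $\zeta_t=\prod_{v\in t}\zeta_v$ for a vertex set $t$. The placement
is \emph{$(a,L)$-sparse} if every set $W$ of at most $L$ vertices contains at
most $a|W|$ edges.

\subsection*{Proof for Lemma \ref{lem:memory}}
\begin{proof}
(i) A leaf is described by $N$ addresses and their contents. Hence all entries
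of $\F$, as functions of the memory, lie in the span of $(2^wS)^N$ indicator
functions. The linear map sending $\x$ to the function $\F\x$ is injective,
because $\F\x\equiv0$ contradicts the JL property when $\x\ne0$. So
$d\le k(2^wS)^N$.

(ii) Put $u=\lfloor p/(2w)\rfloor$, so that $u\ge N$ and $u\ge p/(4w)$. Fix a
set $U$ of at most $u$ cells. Form $\F_U$ from $\F$ by zeroing every entry whose
lookups leave $U$. This matrix is a function of the contents of $U$. Let $\x$ be
its first longest row, say row $r$. Then $(\F\x)_r=\|\x\|^2$, so $\|\x\|^2\le2$
whenever $\F$ preserves $\x$. By \eqref{eq:union}, $\|\F_U\|_F^2\le2k$ except
with probability $2^{wu}\delta\le\sqrt\delta\le1/d$. Therefore
\[
\E\sum_{i=1}^d\min\{\|\F_U(\cdot,i)\|^2,2\}\le2k+2\le4k.
\]
Now draw $U$ independently of the memory, so that it contains any given set of
at most $N$ cells with probability at least $f$. Each column of $\F$ has squared
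norm in $[1/2,3/2]$ with probability at least $1/2$. Thus the left side,
averaged over $U$, is at least $fd/4$, and $f\le16k/d<1$.

If $S\le u$, we could take all cells and $f=1$. So $S>u$. A uniform $u$-subset
allows
\[
f=\prod_{j=0}^{N-1}\frac{u-j}{S-j}\ge\Big(\frac uS\Big)^N\frac{N!}{N^N}
\ge\Big(\frac u{3S}\Big)^N,
\]
and the claim follows.
\end{proof}

\subsection*{Proof for Lemma \ref{lem:moments}}
\begin{proof}
If $a=Q^{N-1}$, any placement works by \eqref{eq:crude}, since
$q^{N/2}\le\sqrt{aq}$. In that case we may take $G=1$. For general $a$, put
\[
\theta=aQ^{N-1},\qquad L=3N\theta^3.
\]

\emph{Step 1: a sparse placement exists.}
Let $G$ be the least power of two with $G\ge36N^2L^{2N}d^{1/a}$. Then
$n\le2(Gd)^{1/N}\le CQ^{12N}d^{(1+1/a)/N}$. Choose the values $h(i)$ uniformly
and $aL$-wise independently. For example, evaluate a random polynomial of degree
less than $aL$ over the smallest binary field with at least $\max\{d,G\}$
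elements, and keep $\log G$ bits.

A set of $v\le L$ vertices contains at most $L^N$ grid positions. Any given $av$
positions are all occupied with probability at most $G^{-av}$, because each
block of $G$ consecutive positions receives at most one coordinate. So the
placement fails to be $(a,L)$-sparse with probability at most
\[
\sum_{v\ge1}\left(Nn\,(L^N/G)^a\right)^v.
\]
Since $N\ge2$, we have $n\le2\sqrt{Gd}$. Also
$G^{a-1/2}\ge G^{a/2}\ge6NL^{Na}\sqrt d$. The ratio of the series is therefore
at most $1/3$, and its sum is at most $1/2$. Fix an $(a,L)$-sparse placement,
and let $\|\x\|=1$.

\emph{Step 2: the heavy vertices.}
Start with the set $H$ of vertices $v$ such that
$\sum_{e\ni v}x_e^2>\theta^{-3}$. It has at most $N\theta^3$ elements. While
there is a nonempty vertex set $t$ such that more than $2aN$ edges satisfy
$e\setminus H=t$, add $t$ to $H$.

After $j\ge1$ additions, $|H|\le N\theta^3+Nj$ and $H$ contains more than $2aNj$
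edges. At $j=\theta^3$ this would contradict sparsity. So the process stops with
$|H|\le2N\theta^3$. Write $\sum_ex_e\zeta_e=Z_{\rm in}+Z_{\rm out}$, where
$Z_{\rm in}$ collects the edges contained in $H$.

\emph{Step 3: the edges inside $H$.}
By sparsity, every nonempty $W\subseteq H$ has a vertex lying in at most $aN$ of
the edges contained in $W$. Removing such vertices one at a time, we can order
$H$ so that each vertex is the last vertex of at most $aN$ edges inside $H$.
Then $Z_{\rm in}=\sum_{v\in H}\zeta_vD_v$, where $D_v$ depends only on earlier
variables, and
\[
D_v^2\le aN\sum_{e\subseteq H:\ v\text{ is last in }e}x_e^2 .
\]
Conditioning successively gives
$\E\exp(\lambda Z_{\rm in})\le\exp(aN\sigma^2\lambda^2/2)$. Hence
$\|Z_{\rm in}\|_{L^q}\le C\sigma\sqrt{aq}$.

\emph{Step 4: the remaining edges.}
Condition on $(\zeta_v)_{v\in H}$. Then
$Z_{\rm out}=\sum_{t\neq\emptyset}y_t\zeta_t$, where
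\begin{equation}\label{eq:yt}
y_t=\sum_{e:\,e\setminus H=t}x_e\zeta_{e\cap H},
\qquad
y_t^2\le2aN\sum_{e:\,e\setminus H=t}x_e^2 .
\end{equation}
The inequality holds because the process in Step 2 has stopped. Group the sets
$t$ by the set $I\subseteq[N]$ of modes that they meet. There are fewer than
$2^N$ groups. Each one is a chaos as in Lemma~\ref{lem:chaos}, whose coefficient
tensor $\y$ has order $|I|$ and satisfies $\|\y\|_F^2\le2aN$.

Let $\Y$ be a matrix unfolding of $\y$ along a nontrivial bipartition of $I$,
and put $m=\theta^2$. It has two properties.
\begin{itemize}
\item Every row and column has squared norm at most $2aN\theta^{-3}$. Indeed,
the index of a nonzero row or column contains a vertex outside $H$, and
\eqref{eq:yt} applies.
\item Every submatrix with at most $m$ rows and $m$ columns has at most $aL$
nonzero entries. Indeed, its indices together with $H$ involve at most
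$Nm+2N\theta^3\le L$ vertices, and distinct nonzero entries come from distinct
edges among these vertices.
\end{itemize}
Take unit vectors $\mathbf f,\mathbf g$. Write
$\mathbf f=\mathbf f'+\mathbf f''$, where $\mathbf f'$ keeps the $m$ entries of
largest magnitude, and split $\mathbf g$ likewise. The first property gives
\[
|\mathbf f'^\top\Y\mathbf g|+|\mathbf f''^\top\Y\mathbf g'|
\le2\sqrt{2aN/\theta}.
\]
The squared entries of $\mathbf f''$ are at most $1/m$ and sum to at most one.
They therefore form a convex combination of vectors $\mathbf 1_B/m$ with
$|B|\le m$. The same holds for $\mathbf g''$. By Cauchy--Schwarz and the second
property,
\[
|\mathbf f''^\top\Y\mathbf g''|^2
\le\|\Y\|_F^2\sum_{\Y(i,j)\ne0}(f_i'')^2(g_j'')^2
\le2aN\cdot\frac{aL}{m^2}=\frac{6a^2N^2}{\theta}.
\]
Thus $\|\Y\|\le Ca/\sqrt\theta=C\sqrt a\,Q^{-(N-1)/2}$. For $q\le Q$,
Lemma~\ref{lem:chaos} bounds the conditional $L^q$ norm of each group by
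\[
C\sigma\left(\sqrt{aq}+q^{N/2}\sqrt a\,Q^{-(N-1)/2}\right)\le C\sigma\sqrt{aq}.
\]
This bound does not depend on the conditioned values. Summing over the groups
and adding Step 3 completes the proof.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:main}: Upper Bound}
\begin{proof}
Put $Q=2\lceil p\rceil$. For an integer $1\le a\le Q^{N-1}$, use the placement
of Lemma~\ref{lem:moments} in \eqref{eq:ptrp}. For a unit vector $\x$, the
variables $Z_r=\sqrt k(\F\x)_r$ are i.i.d.\ with $\E Z_r^2=1$. By
Lemma~\ref{lem:moments} and \eqref{eq:crude}, they satisfy
$\|Z_r\|_{L^q}^2\le C\min\{aq,q^N\}$ for $2\le q\le2p$. By Lemma~\ref{lem:sum},
$\F$ is an $(\eps,\delta)$-JL map for
\begin{equation}\label{eq:k}
k=\left\lceil C\left(p/\eps^2+ap/\eps\right)\right\rceil .
\end{equation}
Let $D=\log d/\log\Lambda$ and choose $a=\min\{\lceil2D\rceil,Q^{N-1}\}$. Then
$k\le C\kappa$. Either $d^{1/a}\le\sqrt\Lambda$, or $a=Q^{N-1}$ and we take
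$n=\lceil d^{1/N}\rceil$. In both cases
\[
(kNn)^N\le(p/\eps)^{C}\,d\sqrt\Lambda\le d\Lambda=S^N,
\]
provided that $C_0$ is large enough. So the map fits in $S$ cells.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:main}: Lower Bound}
Let $\F\in\R^{k\times d}$ be any $(N,S,w)$-local $(\eps,\delta)$-JL map. We
first select one leaf for each column. Since column $i$ has squared norm in
$[1/2,3/2]$ with probability at least $1/2$,
\[
\sum_{r=1}^k\E\left[\F(r,i)^2\,\mathbf 1\{\F(r,i)^2\le2\}\right]\ge\frac14 .
\]
The trees of this column have at most $2^{wN}k$ leaves in total. So one leaf, in
some row $r_i$, contributes at least
\[
\gamma:=\frac1{4\cdot2^{wN}k}
\]
to the sum. Let $\tau_i\in[S]^N$ list the addresses on the path to that leaf.
Let $\rho_i$ be the value of the leaf when it is reached, and zero otherwise.
Then $r_i$ and $\tau_i$ are not random, $\rho_i$ depends only on the cells in
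$\tau_i$, and
\begin{equation}\label{eq:rho}
\rho_i^2\le2,\qquad\E\rho_i^2\ge\gamma,\qquad\F(r_i,i)\,\rho_i=\rho_i^2 .
\end{equation}

The next lemma limits how many of these leaves can share their cells. An excess
of order $\eps$ in one row is not by itself a contradiction, because the other
rows might compensate for it. Averaging over many groups of columns rules this
out.

\begin{lem}\label{lem:groups}
Let $J_1,\dots,J_M$ be disjoint sets of $a$ columns each, all with the same
selected row $r$. Suppose there are a set $U$ of cells and cells $s_1,\dots,s_M$
such that, for $i\in J_j$, all addresses in $\tau_i$ lie in $U\cup\{s_j\}$. Let
$b\ge2$ be an integer with
\[
M\ge1+\frac b\eps,\qquad
\delta':=2^{w|U|+(w+1)b}\,\delta\le\frac{\eps\gamma}{8b}.
\]
Then $a(b-1)\gamma\le8\eps$.
\end{lem}

\begin{proof}
Let $\mathbf u_j\in\R^d$ have entries $\rho_i$ on $J_j$ and zeros elsewhere. Let
$\mathbf v_j=\mathbf u_j$ if $\F$ preserves $\mathbf u_j$, and $\mathbf v_j=0$
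otherwise. By \eqref{eq:rho}, $\|\mathbf u_j\|^2\le2a$ and
$\E\|\mathbf u_j\|^2\ge a\gamma$. By \eqref{eq:union},
$\PP(\mathbf v_j\ne\mathbf u_j)\le\delta'\le\gamma/4$. Hence
\[
\hat\mu:=\frac1M\sum_{j=1}^M\|\mathbf v_j\|^2
\qquad\text{satisfies}\qquad\mu:=\E\hat\mu\ge a\gamma/2 .
\]
Let $B$ be a uniform $b$-subset of $[M]$, independent of the memory, and put
$\x=\sum_{j\in B}\mathbf v_j$. The supports are disjoint, so $\E\|\x\|^2=b\mu$.

Given $B$, the vector $\x$ is determined by the contents of at most $|U|+b$
cells and by which of the $b$ vectors were zeroed. So $\F$ fails to preserve
$\x$ with probability at most $\delta'$. Since $\F$ preserves every
$\mathbf v_j$, we always have
$\|\F\x\|^2\le b\sum_{j\in B}\|\F\mathbf v_j\|^2\le3ab^2$. Therefore
\begin{equation}\label{eq:up}
\E\|\F\x\|^2\le(1+\eps)b\mu+3ab^2\delta' .
\end{equation}

For a bound in the other direction, fix the memory and put
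$\mathbf z_j=\F\mathbf v_j$. By \eqref{eq:rho}, coordinate $r$ of
$\sum_j\mathbf z_j$ equals $M\hat\mu$. Averaging over $B$ gives
\begin{align*}
\E_B\|\F\x\|^2
&=\frac bM\Big(1-\frac{b-1}{M-1}\Big)\sum_{j=1}^M\|\mathbf z_j\|^2
+\frac{b(b-1)}{M(M-1)}\Big\|\sum_{j=1}^M\mathbf z_j\Big\|^2\\
&\ge(1-\eps)^2b\hat\mu+b(b-1)\hat\mu^2 .
\end{align*}
Take expectations, use $\E\hat\mu^2\ge\mu^2$, and compare with \eqref{eq:up}.
After dividing by $b\mu$, we obtain
\[
(b-1)\mu\le3\eps+\frac{3ab\delta'}{\mu}\le3\eps+\frac{6b\delta'}{\gamma}
\le4\eps .
\]
Since $\mu\ge a\gamma/2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of the lower bound]
Put $D=\log d/\log\Lambda$. Lemma~\ref{lem:classical} gives $k\ge cp/\eps^2$, so
it remains to prove
\begin{equation}\label{eq:goal}
k\ge c\,\frac p\eps\min\{p^{N-1},D\}.
\end{equation}
This already follows from $k\ge cp/\eps^2$ if $\eps<p^{-N}$, or if
$\min\{p,D\}$ is bounded by a constant depending on $N,w$. It is also clear if
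$k>p^N/\eps$. We may thus assume that $\eps\ge p^{-N}$, that $k\le p^N/\eps$,
and that $p$ and $D$ exceed a large constant. Define
\[
s=\left\lfloor\min\left\{\frac p{4wN},
\Big(\frac D{3N}\Big)^{1/(N-1)}\right\}\right\rfloor,\quad
a=s^{N-1},\quad
b=\left\lfloor\frac p{4(w+1)}\right\rfloor,\quad
M=\left\lceil\frac p\eps\right\rceil .
\]
Then $s,b\ge2$, $M\ge\max\{2s,1+b/\eps\}$, $a\ge c\min\{p^{N-1},D\}$, and
$b-1\ge cp$.

We first find the groups of columns. For $C_0$ large enough,
$4kaM^2\le(p/\eps)^{C_0}\le\Lambda$. Since $S\ge d^{1/N}$ and $a\le D/(3N)$, we
have $S^{1/a}\ge\Lambda^3$. Consequently
\[
4kaM^2S^{N-1/a}\le\Lambda\cdot\Lambda d\cdot\Lambda^{-3}\le d .
\]
So some row $r$ is selected by at least $4aM^2S^{N-1/a}$ columns. There are two
cases.
\begin{itemize}
\item Some $aM$ of these columns have the same tuple $\tau_i$. Split them into
$M$ groups of size $a$. Let $U$ be the set of cells in this tuple, and choose
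the $s_j$ arbitrarily.
\item Otherwise there are at least $4MS^{N-1/a}$ distinct tuples. By
Lemma~\ref{lem:box}, they include a box
$V_1\times\dots\times V_{N-1}\times\{s_1,\dots,s_M\}$ with
$|V_1|=\dots=|V_{N-1}|=s$. Pick one column for each tuple in the box. Let $J_j$
contain those whose last address is $s_j$, and let $U=V_1\cup\dots\cup V_{N-1}$.
\end{itemize}
In both cases $|U|\le Ns$, so $w|U|+(w+1)b\le p/2$ and $\delta'\le2^{-p/2}$. On
the other hand,
\[
\frac{\eps\gamma}{8b}=\frac{\eps}{32\cdot2^{wN}kb}
\ge\frac{p^{-3N-1}}{32\cdot2^{wN}}\ge2^{-p/2}
\]
for large $p$. Lemma~\ref{lem:groups} now gives
$k\ge a(b-1)/(32\cdot2^{wN}\eps)$, which implies \eqref{eq:goal}.
\end{proof}

\subsection*{Proof for Corollary \ref{cor:ends}}
\begin{proof}
For (ii), we have $\Lambda\ge d^\eps$. Theorem~\ref{thm:main} applies for large
$d$, and $\kappa\le2p/\eps^2$.

For (i) and (iii), add unused cells until there are
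$S'=\max\{S,\lceil((p/\eps)^{C_0}d)^{1/N}\rceil\}$ of them, and apply the
theorem with $\Lambda'=(S')^N/d$. In (i), $\Lambda'=d^{o(1)}$, so the minimum in
$\kappa$ is eventually $p^{N-1}$. In (iii), the theorem bounds that minimum by
$K/(c\eps)$. This is less than $p^{N-1}$ when the constant $C$ in (iii) exceeds
$1/c$. Hence $\Lambda'\ge d^{c\eps/K}$. For large $d$ this exceeds
$2^N(p/\eps)^{C_0}$, so $S'=S$, and (iii) follows.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:word}}
\begin{proof}
Take $Q=2\lceil p\rceil$ and $a=\min\{\lceil\log d\rceil,Q^{N-1}\}$.
Lemma~\ref{lem:moments} gives a placement with $n\le CQ^{12N}d^{1/N}$, which we
use in \eqref{eq:word}. For a unit vector $\x$, the coordinates of
$\sqrt k\,\F\x$ are independent copies of
\[
Z=\sum_ix_iX_i,\qquad X_i=\prod_{v\in e_i}\xi_v\,\eta_v(i).
\]
Here the signs $\xi_v$ and generators $\eta_v$ are all independent. The edges
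are distinct, so $\E Z^2=1$.

We compare $Z$ with a chaos in sparse variables. Let $\zeta_v\in\{0,\pm1\}$ be
symmetric with $\PP(\zeta_v\ne0)=1/d$, and let $\chi_i$ be uniform signs, all
independent. Fix an even $q$ and indices $i_1,\dots,i_q$. Let $O$ be the set of
indices occurring an odd number of times, and put $O_v=\{i\in O:v\in e_i\}$. By
\eqref{eq:bias},
\[
0\le\E\prod_{l=1}^qX_{i_l}
\le\prod_{v:\,O_v\ne\emptyset}\frac{\mathbf 1\{|O_v|\text{ is even}\}}{d}
=\E\prod_{i\in O}\zeta_{e_i}
\le\E\prod_{l=1}^q\big(\chi_{i_l}+\zeta_{e_{i_l}}\big).
\]
For the last step, expand the product. Every term has nonnegative expectation.
One term takes $\zeta_{e_i}$ once for each $i\in O$ and takes $\chi$ in all
other factors, and it equals $\prod_{i\in O}\zeta_{e_i}$. Multiplying by
$|x_{i_1}\cdots x_{i_q}|$ and summing gives
\begin{equation}\label{eq:compare}
\|Z\|_{L^q}\le\Big\|\sum_i|x_i|(\chi_i+\zeta_{e_i})\Big\|_{L^q}
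\le C\sqrt q+\Big\|\sum_i|x_i|\zeta_{e_i}\Big\|_{L^q}.
\end{equation}

The variables $\zeta_v$ are $\sigma$-admissible with
$\sigma^2=\min\{1,4/\ln d\}$. Indeed,
$\E\exp(\lambda\zeta_v)=1+(\cosh\lambda-1)/d\le\exp(\lambda^2/2)$. If
$|\lambda|\ge\frac12\ln d$, this expectation is at most
$\exp|\lambda|\le\exp(2\lambda^2/\ln d)$. Otherwise it is at most
$1+\lambda^2/(2\sqrt d)\le\exp(2\lambda^2/\ln d)$.

Thus $\sigma^2a\le C$. Combining \eqref{eq:compare} with
Lemma~\ref{lem:moments} and \eqref{eq:crude} gives $\|Z\|_{L^q}^2\le Cq$ for
even $q\le Q$. By monotonicity the same holds for all $2\le q\le Q$.
Lemma~\ref{lem:sum}, applied with its parameter $a$ equal to $1$, shows that
$k=\lceil Cp/\eps^2\rceil$ suffices. The number of cells is
$kNn\le(p/\eps)^Cd^{1/N}$.
\end{proof}

\section{Technical Lemmas}
This appendix collects the known results used above and their short
consequences.

\begin{lem}[\cite{jw,kmn}]\label{lem:classical}
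There is an absolute constant $c>0$ such that, for $\eps,\delta\le c$, every
$(\eps,\delta)$-JL map in $\R^{k\times d}$ has $k\ge c\min\{d,p/\eps^2\}$.
\end{lem}

\begin{lem}\label{lem:chaos}
Let $\y$ be a real tensor of order $1\le j\le N$. Let $\|\y\|_*$ be the largest
operator norm of an unfolding of $\y$ along a nontrivial bipartition of its
modes, with $\|\y\|_*=0$ if $j=1$. Let
$Z=\sum y_{v_1,\dots,v_j}\zeta_{1,v_1}\cdots\zeta_{j,v_j}$, where the
$\zeta_{l,v}$ are independent and $\sigma$-admissible. Then for $q\ge2$,
\[
\|Z\|_{L^q}\le C\sigma\left(\sqrt q\,\|\y\|_F+q^{N/2}\|\y\|_*\right).
\]
In particular,
\begin{equation}\label{eq:crude}
\|Z\|_{L^q}\le C\sigma q^{N/2}\|\y\|_F .
\end{equation}
\end{lem}

\begin{proof}
For independent standard Gaussians $g_v$, every linear form satisfies
\[
\Big\|\sum_vc_v\zeta_v\Big\|_{L^q}\le C\sigma\sqrt q\,\|\mathbf c\|
\le C\sigma\Big\|\sum_vc_vg_v\Big\|_{L^q}.
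\]
Apply this conditionally, one mode at a time. It replaces all variables by
Gaussians, at the cost of a factor $(C\sigma)^j\le C^j\sigma$.

Lata{\l}a's theorem \cite[Theorem 1]{lat06} bounds the $L^q$ norm of the
Gaussian chaos by $C\sum_{\mathcal P}q^{|\mathcal P|/2}\|\y\|_{\mathcal P}$.
Here $\mathcal P$ ranges over the partitions of $[j]$, and $\|\y\|_{\mathcal P}$
is the largest inner product of $\y$ with a tensor product of unit vectors, one
for each block. The one-block partition gives $\|\y\|_F$. Every other partition
gives at most $\|\y\|_*$, because merging blocks cannot decrease the norm.
Finally, $\|\y\|_*\le\|\y\|_F$ gives \eqref{eq:crude}.
\end{proof}

\begin{lem}\label{lem:sum}
Let $a\ge1$, and let $Z,Z_1,\dots,Z_k$ be i.i.d.\ with $\E Z^2=1$ and
$\|Z\|_{L^q}^2\le K\min\{aq,q^N\}$ for $2\le q\le2p$. There is $C'=C'(N,K)$ such
that $k\ge C'(p/\eps^2+ap/\eps)$ implies
$\PP(|k^{-1}\sum_rZ_r^2-1|>\eps)\le2^{-p}$.
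\end{lem}

\begin{proof}
For i.i.d.\ symmetric variables $X_r$ and $k\ge p\ge2$,
\cite[Corollary 2]{lat97} gives
\[
\Big\|\sum_{r=1}^kX_r\Big\|_{L^p}
\le C\sup_{2\le s\le p}\frac ps\,R^{1/s}\|X_1\|_{L^s},\qquad R=k/p .
\]
By symmetrization, the same bound holds for $\sum_r(Z_r^2-1)$, with
$\|Z\|_{L^{2s}}^2$ in place of $\|X_1\|_{L^s}$.

If $s\ge\log R$, the expression in the supremum is at most $4Kap$. If
$s<\log R$, it is at most $2^NKp\,s^{N-1}R^{1/s}$. In that case
$s^{N-1}R^{1/s}\le C\sqrt R$: this is clear for $s\le3$, and for $s>3$ it
follows from $(\log R)^{N-1}R^{1/3}\le C\sqrt R$. Hence
\[
\Big\|\frac1k\sum_rZ_r^2-1\Big\|_{L^p}
\le CK\left(\sqrt{\frac pk}+\frac{ap}k\right)\le\frac\eps2
\]
for $C'$ large enough. Markov's inequality finishes the proof.
\end{proof}

The last lemma is a form of Erd\H{o}s's box theorem \cite{erdos}. We include the
standard proof to record the dependence on $M$.

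\begin{lem}\label{lem:box}
Let $s\ge2$ and $M\ge2s$ be integers, and put $a=s^{N-1}$. Every set
$\mathcal H\subseteq[S]^N$ with $|\mathcal H|\ge4MS^{N-1/a}$ contains a box
$V_1\times\dots\times V_N$ with $|V_1|=\dots=|V_{N-1}|=s$ and $|V_N|=M$.
\end{lem}

\begin{proof}
Let $\beta=|\mathcal H|/(4S^N)$, so that $\beta\le1$ and $\beta^aS\ge M$. For
$j=0,\dots,N-1$ we choose $s$-sets $V_1,\dots,V_j$ such that
\[
\mathcal H_j=\{t\in[S]^{N-j}:V_1\times\dots\times V_j\times\{t\}
\subseteq\mathcal H\}
\]
has density $\beta_j\ge4\beta^{s^j}$. This holds for $j=0$, and it always
implies $\beta_jS\ge M\ge2s$.

Suppose it holds for some $j<N-1$. For $t\in[S]^{N-j-1}$, let $\deg(t)$ count
the $v$ with $(v,t)\in\mathcal H_j$. Its average is $\beta_jS$. For a uniform
$s$-set $V_{j+1}$, we have $t\in\mathcal H_{j+1}$ with probability at least
$((\deg(t)-s)_+/S)^s$. By Jensen's inequality, some choice of $V_{j+1}$ gives
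\[
\beta_{j+1}\ge(\beta_j/2)^s\ge4\beta^{s^{j+1}}.
\]
At the end, $\mathcal H_{N-1}\subseteq[S]$ has at least $M$ elements. Any $M$ of
them form $V_N$.
\end{proof}

\end{document}
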